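# A Complete Class Theorem for Online Learning with Off-Policy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning with off-policy feedback, a learner faces adversarial rewards but only sees those collected by a behavior policy. For known behavior policies, we determine all comparator-dependent regret bounds that can be guaranteed, up to universal constant factors. The answer holds separately for each horizon, each finite class of contextual and possibly nonstationary policies, and each sequence of behavior policies and context distributions. It needs no overlap condition. Every prior on the policy class defines a *coverage integral*, and we give a pessimistic algorithm whose regret against each comparator is at most 48 times this integral. Conversely, for any algorithm there is a prior whose coverage integral is at most 1024 times that algorithm's worst-case regret, against all comparators at once. No criterion based on the second moments of the importance weights can give such a description. The main technical idea is an adversary that charges itself for the information its rewards leak.

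## 1 Introduction

A learner that does not control its data cannot do equally well against all policies. It must decide which comparators to favor, and the standard advice is to be pessimistic about those that the data covers poorly. This raises two questions. Which combinations of guarantees are possible for a given policy class and a given way of collecting data? And is pessimism enough to obtain all of them?

Gabbianelli, Papini and Neu (2022) introduced a model in which these questions can be posed exactly. An adaptive adversary assigns rewards to $K$ actions for $n$ rounds, and the learner only sees the rewards of a behavior policy $\pi_B$. Their pessimistic algorithm has regret $O(C\sqrt{n\log K})$ against a comparator $\pi^*$ with coverage ratio $C=\sum_a\pi^*(a)/\pi_B(a)$. Tuning it for one value of $C$ gives $O(\sqrt{Cn\log K})$. They asked whether the tuning can be avoided, and what the whole set of achievable bounds looks like. They also left open whether pessimism is the best response to off-policy data.

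We answer these questions, up to universal constants, in a much larger model. It allows contexts, any finite class of nonstationary comparators, and behavior policies that change over time and may give actions arbitrarily small or zero probability. For each prior $q$ on the class we define an explicit function $\Gamma_q$ of the comparator, and prove that

$$
B\ge 48\,\Gamma_q\text{ for some }q\quad\Longrightarrow\quad B\text{ is achievable}\quad\Longrightarrow\quad B\ge \Gamma_q/1024\text{ for some }q .
$$

The inequalities hold comparator by comparator, with no logarithmic factors or additive terms. The first implication is realized by a pessimistic algorithm that takes $q$ as input. In the language of decision theory, these algorithms form a complete class up to constants.

The second implication is the harder one. The usual benchmark, the Rademacher complexity of the importance weights, is too large here. It lets the comparator depend on which rare actions happened to be sampled, and it can far exceed the trivial regret bound $n$. A valid adversary must fix its comparator first, and then set rewards without knowing where they will be inspected. Ours does so by maximizing the comparator's advantage minus a price for leaked information.

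Our results are most directly related to the literature on pessimism. Bacchiocchi et al. (2024) extended off-policy feedback to adversarial Markov decision processes, with bounds in terms of a dissimilarity between two policies. Offline, Rashidinejad et al. (2021), Jin et al. (2022), Gabbianelli, Neu and Papini (2024) and Sakhi et al. (2024) prove guarantees that depend on the coverage of the comparator. The matching lower bounds in this line are worst-case over families of problems. Ma et al. (2022) obtain universal constants for each behavior policy, but for evaluating a single policy in a multi-armed bandit. In online learning, regret frontiers were studied by Koolen (2013) for experts and by Lattimore (2015) for bandits. Foster et al. (2015) give general sufficient conditions for achievability, and Block et al. (2021) bound worst-case sequential complexities by majorizing measures.

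Our tools come from the theory of suprema of random processes. Capped quadratic distances, and the truncation of a chain at each scale, are due to Talagrand (see Talagrand, 2021). They underlie the Bernoulli theorem of Bednorz and Latała (2014). Following Liu (2025) and Zadik (2026), Liu and Zadik (2026) restated and strengthened that theorem using a rate–distortion integral, and $\Gamma_q$ is a comparator-wise relative of their functional. Their theorem concerns a fixed set of coordinates, all of which are observed. We need a sequential statement for randomly sampled coordinates, which we prove by a different argument. Informed players whose moves look like noise go back to Kyle (1985) and to Aumann and Maschler (1995). Our accounting resembles posted-price proofs of prophet inequalities (Kleinberg and Weinberg, 2012). The algorithm borrows from chained exponential weights (Cesa-Bianchi et al., 2017) and second-order corrections (Cesa-Bianchi et al., 2007; Chen et al., 2021).

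**Notation.** We write $\Delta_S$ for the distributions on a finite set $S$, and $\langle P,f\rangle$ for the mean of $f$ under $P$. Relative entropy and mutual information are $\mathrm{KL}$ and $I$, in nats. The map $\mathrm{clip}_c$ is the projection onto $[-c,c]$. We often use

$$
\int_0^\infty\min\{a,\,b/\tau^2\}\,d\tau=2\sqrt{ab}\qquad(a,b\ge0).\tag{1}
$$

## 2 Preliminaries

Let $\mathcal X$ and $\mathcal A$ be finite sets of contexts and actions. A *policy* $\pi$ specifies a distribution $\pi_t(\cdot|x)$ over actions for each round $t\le n$ and context $x$. An instance consists of context distributions $\rho_1,\dots,\rho_n$, a behavior policy $\beta$, and a finite policy class $\Pi$. Round $t$ proceeds as follows:

1. The adversary chooses $r_t:\mathcal X\times\mathcal A\to[0,1]$, using the past and its own randomness.
2. A context $X_t\sim\rho_t$ is drawn independently and shown to the learner.
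3. The learner chooses $p_t\in\Delta_{\mathcal A}$ and plays an action drawn from it.
4. An action $A^B_t\sim\beta_t(\cdot|X_t)$ is drawn. The learner sees only $A_t^B$ and $R^B_t=r_t(X_t,A_t^B)$.

The regret against $\pi$ is

$$
\mathcal R(\pi)=\sum_{t=1}^n\sum_a\big(\pi_t(a|X_t)-p_t(a)\big)\,r_t(X_t,a).
$$

A function $B:\Pi\to\mathbb R$ is *achievable* if some learner that knows the instance has $\mathbb E[\mathcal R(\pi)]\le B(\pi)$ for all $\pi\in\Pi$ and all adversaries. With one context and stationary policies, this is the known-behavior model of Gabbianelli et al. (2022). Until Section 3.3 we assume that the smallest behavior probability $\beta_{\min}$ is positive. None of our bounds depends on its value.

Call a triple $z=(t,x,a)$ a *site*. The probability that it is observed, and its importance weight under $\pi$, are

$$
m(z)=\rho_t(x)\beta_t(a|x),\qquad w_\pi(z)=\frac{\pi_t(a|x)}{\beta_t(a|x)}.
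$$

For functions of sites, put $\|f\|_1=\sum_z m(z)|f(z)|$ and $\|f\|_2^2=\sum_z m(z)f(z)^2$. We compare two policies at resolution $\tau>0$ through

$$
d_\tau(\pi,\pi')=\sum_z m(z)\min\Big\{1,\frac{(w_\pi(z)-w_{\pi'}(z))^2}{\tau^2}\Big\}.
$$

The *coverage integral* of $\pi$ under a prior $q\in\Delta_\Pi$ is

$$
\Gamma_q(\pi)=\int_0^\infty \ell_{q,\tau}(\pi)\,d\tau,\qquad
\ell_{q,\tau}(\pi)=-\log\sum_{\pi'\in\Pi}q(\pi')\,e^{-d_\tau(\pi,\pi')}.\tag{2}
$$

The Gibbs variational formula gives

$$
\ell_{q,\tau}(\pi)=\min_{k\in\Delta_\Pi}\big\{\mathrm{KL}(k\|q)+\langle k,d_\tau(\pi,\cdot)\rangle\big\},\tag{3}
$$

so the integrand is the cost of describing the weights of $\pi$ at resolution $\tau$. It is nonnegative, nonincreasing in $\tau$, and convex in $q$. It is also at most $\max_{\pi'}d_\tau(\pi,\pi')$, which is integrable by (1). Hence $q\mapsto\Gamma_q(\pi)$ is finite, convex and continuous.

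We put hats on $d$, $\ell$ and $\Gamma$ when each $\rho_t$ is replaced by the point mass at $X_t$. Since $\ell$ is concave in $d$, Jensen's inequality gives $\mathbb E[\widehat\Gamma_q(\pi)]\le\Gamma_q(\pi)$.

## 3 Algorithm and main results

We first describe the algorithm and its guarantee, then state the converse. Section 3.3 extends both to unsupported actions and to decision processes.

### 3.1 Chained pessimism

The algorithm approaches a policy through a chain of increasingly accurate proxies, and clips each correction to the importance weight at its own level.

Let $s_j=2^{-j}\sqrt n/\beta_{\min}$. Choose $J\ge1$ so that $s_J$ is smaller than every nonzero difference $|\pi_t(a|x)-\pi'_t(a|x)|$ within $\Pi$. A *chain* is a sequence $v=(v_0,\dots,v_{J+1})\in\Pi^{J+2}$. It defines the following functions of sites:

$$
u_0=w_{v_0},\qquad D_j=\mathrm{clip}_{3s_j}(w_{v_j}-u_{j-1}),\qquad u_j=u_{j-1}+D_j\qquad(1\le j\le J).
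$$

Note that $D_j$ depends only on $v_{0:j}=(v_0,\dots,v_j)$. With $Z_t=(t,X_t,A_t^B)$, the reward estimate of the chain is

$$
\tilde r_t(v)=\big(R_t^B-\tfrac12\big)\sum_{j=1}^J D_j(Z_t).
$$

Pessimism enters through a bias penalty and a variance penalty:

$$
b_t(v)=\frac12\sum_a\beta_t(a|X_t)\,\big|w_{v_{J+1}}-u_J\big|(t,X_t,a),\qquad
V_t(v)=\frac14\sum_a\beta_t(a|X_t)\sum_{j=1}^J\frac{D_j(t,X_t,a)^2}{s_j}.
$$

Both can be computed as soon as $X_t$ is revealed.

A score function $S$ on chains is turned into a distribution $P^S$ by nested exponential weights. Set $\lambda_j=\sum_{i=j}^Js_i$ and

$$
F_J(v_{0:J})=\max_{v_{J+1}}S(v),\qquad F_{j-1}(v_{0:j-1})=\lambda_j\log\sum_{v_j}q(v_j)\,e^{F_j(v_{0:j})/\lambda_j}.
$$

Under $P^S$, the first link $v_0$ has law $q$. For $1\le j\le J$, the link $v_j$ has conditional law $q(v_j)e^{(F_j-F_{j-1})/\lambda_j}$. The last link attains the maximum in $F_J$.

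> **Algorithm 1: Chained pessimism**
>
> **Input:** a prior $q$. Set $S_0=0$. For $t=1,\dots,n$:
>
> 1. Observe $X_t$, and let $P_t=P^{S}$ for $S=S_{t-1}-b_t-V_t$.
> 2. Draw $v\sim P_t$ and follow the policy $v_{J+1}$. The resulting law of the action is $p_t$.
> 3. Observe $A_t^B$ and $R_t^B$, and set $S_t=S_{t-1}+\tilde r_t-b_t-V_t$.

**Theorem 3.1.** *For every prior $q$ and every adversary, Algorithm 1 satisfies*

$$
\mathbb E\Big[\max_{\pi\in\Pi}\big\{\mathcal R(\pi)-48\,\widehat\Gamma_q(\pi)\big\}\Big]\le0.\tag{4}
$$

*In particular, $\mathbb E[\mathcal R(\pi)]\le48\,\Gamma_q(\pi)$ for all $\pi\in\Pi$.*

Once $q$ is chosen, the algorithm does not use the context distributions. The proof of (4) also allows adaptively chosen contexts and behavior probabilities, provided the latter are at least $\beta_{\min}$ and are revealed with $X_t$.

### 3.2 Completeness

Our main result says that the choice of prior is the only real freedom a learner has.

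**Theorem 3.2.** *For every instance and every achievable $B$, there is a prior $q$ such that*

$$
\Gamma_q(\pi)\le1024\,B(\pi)\qquad\text{for all }\pi\in\Pi .
$$

*This remains true for learners that see all contexts in advance.*

Take any learner, and let $B(\pi)$ be its worst-case expected regret against $\pi$. The two theorems show that Algorithm 1, with a suitable prior, matches $B$ up to a universal factor at every comparator. In particular, the minimax regret of every instance is, up to universal factors, the value of the convex program

$$
\min_{q\in\Delta_\Pi}\max_{\pi\in\Pi}\Gamma_q(\pi).
$$

The theorems also show that several features of the game affect the achievable bounds only by a universal factor. One is the freedom to play policies outside $\Pi$, which Algorithm 1 never uses. Another is advance knowledge of the contexts. A third is the order of the rounds, on which $d_\tau$ does not depend. Thus, with stationary contexts and comparators, a behavior policy that explores early is no more useful than one that explores late, up to constants.

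### 3.3 Unsupported actions and decision processes

Now allow $\beta_t(a|x)=0$. Such sites are left out of $d_\tau$ and are charged through

$$
\Gamma^0_q(\pi)=\sum_{\pi'}q(\pi')\sum_{(t,x,a):\,\beta_t(a|x)=0}\rho_t(x)\,\big|\pi_t(a|x)-\pi'_t(a|x)\big|.
$$

**Theorem 3.3.** *For an arbitrary behavior policy, $48(\Gamma_q+\Gamma_q^0)$ is achievable for every $q$. If $B$ is achievable, then $\Gamma_q+\Gamma_q^0\le1024B$ for some $q$.*

The proof is in Appendix C.

The theorem also covers decision processes with known dynamics in which one reward is observed per round. One example is an episodic process whose reward is an arbitrary $[0,1]$-valued function of the trajectory. Another is an infinite-horizon discounted MDP in which regret is measured in normalized returns, and each round reveals one state–action pair from the behavior policy's occupancy measure, with its reward.

In both cases, take $\mathcal A$ to be the set of observable outcomes, and identify each policy with its outcome distribution. Algorithm 1 can be run because it follows a member of $\Pi$ in each round. The lower bound applies because it allows the learner any distribution over outcomes.

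## 4 Analysis

We prove Theorems 3.1 and 3.2 here. The proofs of the standard ingredients are in Appendices A and B.

### The proof of Theorem 3.1

Let $\mathcal P$ be the set of distributions on chains under which $v_0\sim q$. Write $Q_{0:j}$ for the law of $v_{0:j}$ under $Q$, and define

$$
H(Q)=\sum_{j=1}^Js_j\,\mathrm{KL}\big(Q_{0:j}\,\|\,q^{\otimes(j+1)}\big),\qquad
\Psi(S)=\max_{Q\in\mathcal P}\{\langle Q,S\rangle-H(Q)\}.
$$

Clearly $\Psi(0)=0$. The first lemma is the usual exponential-weights inequality in nested form.

**Lemma 4.1.** *Let $S$ and $c$ be functions of chains, and let $P=P^{S-c}$. Let $f=\sum_{j=1}^Jf_j$, where $f_j$ depends only on $v_{0:j}$ and $|f_j|\le\frac32s_j$. Then*

$$
\Psi(S-c+f)\le\Psi(S)+\Big\langle P,\;f-c+\sum_jf_j^2/s_j\Big\rangle .
$$

The second lemma relates the penalties to the capped distance.

**Lemma 4.2.** *Fix a site and a chain with $v_{J+1}=\pi$, and let $\delta_j=|w_\pi-w_{v_j}|$ at that site. Then*

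$$
|w_\pi-u_J|+\frac38\sum_{j=1}^J\frac{D_j^2}{s_j}\le15\sum_{j=0}^Js_j\min\Big\{1,\frac{\delta_j^2}{s_j^2}\Big\}.
$$

*Proof.* Let $k\le J$ be the first index with $\delta_k>s_k$, and put $k=J+1$ if there is none. All weights lie in $[0,s_0]$, so $k\ge1$.

For $1\le j<k$ we have $|w_{v_j}-w_{v_{j-1}}|\le s_j+s_{j-1}=3s_j$. By induction, no clipping occurs at these levels and $u_j=w_{v_j}$. Therefore

$$
\sum_{1\le j<k}\frac{D_j^2}{s_j}\le\sum_{1\le j<k}\frac{2\delta_j^2+2\delta_{j-1}^2}{s_j}\le6\sum_{0\le j<k}\frac{\delta_j^2}{s_j}.
$$

If $k=J+1$, the choice of $J$ forces $\delta_J=0$, so $u_J=w_\pi$ and we are done. Otherwise $\sum_{j\ge k}D_j^2/s_j\le18s_k$ and $|w_\pi-u_J|\le s_{k-1}+6s_k=8s_k$. These contribute at most $(8+\frac{27}4)s_k\le15s_k$, which is the $k$-th term on the right. ∎

Let $\mathbb E_t$ condition on everything that precedes the draw of $A_t^B$, and put $\bar r_t=\mathbb E_t[\tilde r_t]$. Let $\mu_t(\pi)=\sum_a\pi_t(a|X_t)(r_t(X_t,a)-\frac12)$. Since $\sum_jD_j=u_J-w_{v_0}$, every chain satisfies

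$$
\big|\mu_t(v_{J+1})-\mu_t(v_0)-\bar r_t(v)\big|\le b_t(v).\tag{5}
$$

Take any $Q\in\mathcal P$ under which $v_{J+1}=\pi$. The link $v_0$ has the same law under $Q$ and $P_t$, so (5) gives

$$
\mathcal R(\pi)\le\sum_t\langle Q,\bar r_t+b_t\rangle-\sum_t\langle P_t,\bar r_t-b_t\rangle.\tag{6}
$$

We apply Lemma 4.1 twice. With $c=b_t+V_t$ and $f=\tilde r_t$, it gives

$$
\mathbb E_t[\Psi(S_t)]\le\Psi(S_{t-1})+\langle P_t,\bar r_t-b_t\rangle .
$$

Next let $S'_t=\sum_{i\le t}\big(\frac12(\bar r_i-\tilde r_i)-\frac14V_i\big)$, and take $c=V_t/4$ and $f=(\bar r_t-\tilde r_t)/2$. The levels of $f$ satisfy $|f_j|\le\frac32s_j$, $\mathbb E_t[f_j]=0$ and $\sum_j\mathbb E_t[f_j^2]/s_j\le V_t/4$. Hence $\mathbb E_t[\Psi(S'_t)]\le\Psi(S'_{t-1})$. It follows that

$$
M=\Psi(S_n)+2\Psi(S_n')-\sum_t\langle P_t,\bar r_t-b_t\rangle
$$

has $\mathbb E[M]\le0$. This variable depends on neither $\pi$ nor $Q$.

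Now use the identity $\sum_t(\bar r_t+b_t)=S_n+2S_n'+\sum_t(2b_t+\frac32V_t)$ in (6), together with $\langle Q,S\rangle\le\Psi(S)+H(Q)$ and Lemma 4.2. On every sample path, this yields

$$
\mathcal R(\pi)\le M+3H(Q)+15\sum_{j=0}^Js_j\,\mathbb E_{v\sim Q}\big[\widehat d_{s_j}(\pi,v_j)\big].
$$

Choose $Q$ with independent links, where for $1\le j\le J$ the law $k_j$ of $v_j$ attains the minimum in (3) for $\widehat d_{s_j}$. Then $H(Q)\le2\sum_js_j\mathrm{KL}(k_j\|q)$, so each level $j\ge1$ contributes at most $15s_j\widehat\ell_{q,s_j}(\pi)$.

At level zero we have $\widehat d_{s_0}\le1$. Using $-\log y\ge1-y$ and the concavity of $1-e^{-x}$, we get

$$
\widehat\ell_{q,s_0}(\pi)\ge(1-e^{-1})\langle q,\widehat d_{s_0}(\pi,\cdot)\rangle .
$$

Since $15/(1-e^{-1})\le24$ and $\widehat\ell_{q,\tau}$ is nonincreasing in $\tau$,

$$
\mathcal R(\pi)-M\le24\sum_{j=0}^Js_j\,\widehat\ell_{q,s_j}(\pi)\le48\sum_{j=0}^J\int_{s_j/2}^{s_j}\widehat\ell_{q,\tau}(\pi)\,d\tau\le48\,\widehat\Gamma_q(\pi).
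$$

Maximizing over $\pi$ and taking expectations proves (4). ∎

### The proof of Theorem 3.2

Write $\overline\Gamma(p)=\langle p,\Gamma_p\rangle$ for $p\in\Delta_\Pi$. The theorem follows from a Bayesian lower bound.

**Proposition 4.3.** *For every $q\in\Delta_\Pi$ and every achievable $B$, we have $\overline\Gamma(q)\le1020\,\langle q,B\rangle$.*

Indeed, the function $(p,q)\mapsto\langle p,\Gamma_q-1024B\rangle$ is linear in $p$, and convex and continuous in $q$. The minimax theorem and the proposition give

$$
\min_q\max_p\,\langle p,\Gamma_q-1024B\rangle=\max_p\min_q\,\langle p,\Gamma_q-1024B\rangle\le\max_p\,\langle p,\Gamma_p-1024B\rangle\le0,
$$

which is Theorem 3.2. We prove the proposition after two lemmas.

**Measuring $\overline\Gamma$ by information.** The Gaussian kernel is positive semidefinite, and hence so is the $\Pi\times\Pi$ matrix with entries $\frac12\sum_zm(z)e^{-(w_\pi(z)-w_{\pi'}(z))^2/\tau^2}$. Let $\phi_\tau(\pi)\in\mathbb R^\Pi$ be the columns of its square root. They are continuous in $\tau$, and their Euclidean distances satisfy

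$$
|\phi_\tau(\pi)-\phi_\tau(\pi')|^2=\sum_zm(z)\big(1-e^{-(w_\pi(z)-w_{\pi'}(z))^2/\tau^2}\big)\in\big[(1-e^{-1})\,d_\tau(\pi,\pi'),\ d_\tau(\pi,\pi')\big].\tag{7}
$$

For a random policy $\theta\sim p$ and an independent standard Gaussian vector $N$, define the *probe* and its information by

$$
Y_\tau=\phi_\tau(\theta)+N,\qquad I_\tau(p)=I(\theta;Y_\tau).
$$

Neither player observes the probes. They serve to measure how much remains unknown about $\theta$ at each resolution. The next lemma is a Gaussian case of the bounds of Haussler and Opper (1997).

**Lemma 4.4.** *For all $p$ and $\tau$, we have $\frac{1-e^{-1}}8\langle p,\ell_{p,\tau}\rangle\le I_\tau(p)\le\langle p,\ell_{p,\tau}\rangle$.*

**Bounding $\overline\Gamma$ by a decomposition.** Discard the sites with $m(z)=0$, so that $\|\cdot\|_2$ makes the functions of sites a Euclidean space. Write $f\cdot f'$ for its inner product and $G$ for its standard Gaussian vector. For a finitely supported random element $U$, let $W(U)=\sup\mathbb E[G\cdot U]$, where the supremum is over all couplings of $G$ and $U$.

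With $G$ independent of $U$, let $\mathrm{mmse}(s)=\mathbb E\|U-\mathbb E[U\,|\,sU+G]\|_2^2$. We use two known facts:

$$
I(U;sU+G)=\int_0^s y\,\mathrm{mmse}(y)\,dy,\qquad\int_0^\infty\mathrm{mmse}(s)\,ds\le2W(U).\tag{8}
$$

The first is the identity of Guo, Shamai and Verdú (2005). The second is part of Theorem 1 of Khribch and Chérief-Abdellatif (2026), which refines an inequality of Zadik (2026). We recall its short proof in Appendix B.

**Lemma 4.5.** *Let $\theta\sim p$, and suppose that $w_\pi=c+f_\pi+e_\pi$ for all $\pi$, where the function $c$ does not depend on $\pi$. Then*

$$
\overline\Gamma(p)\le14\,W(f_\theta)+12\,\mathbb E\|e_\theta\|_1 .
$$

*Proof.* Let $U=f_\theta$. For fixed $\tau$, let $\theta'$ be a conditionally independent copy of $\theta$ given $U/\tau+G$. Then

$$
\theta'\sim p,\qquad I(\theta;\theta')\le I(U;U/\tau+G),\qquad\mathbb E\|f_\theta-f_{\theta'}\|_2^2=2\,\mathrm{mmse}(1/\tau).
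$$

Using the law of $\theta'$ given $\theta$ in (3) shows that $\langle p,\ell_{p,\tau}\rangle\le I(\theta;\theta')+\mathbb E[d_\tau(\theta,\theta')]$. For real $x,y,y'$ we also have

$$
\min\{1,(x+y+y')^2\}\le3x^2+3\min\{1,y^2\}+3\min\{1,y'^2\}.
$$

Consequently,

$$
\langle p,\ell_{p,\tau}\rangle\le I(U;U/\tau+G)+\frac{6\,\mathrm{mmse}(1/\tau)}{\tau^2}+6\,\mathbb E\sum_zm(z)\min\Big\{1,\frac{e_\theta(z)^2}{\tau^2}\Big\}.
$$

Integrate over $\tau$. By (8) and Tonelli's theorem, the first term gives $\int_0^\infty\mathrm{mmse}$. By substitution, the second gives $6\int_0^\infty\mathrm{mmse}$. By (1), the third gives $12\,\mathbb E\|e_\theta\|_1$. The inequality in (8) finishes the proof. ∎

*Proof of Proposition 4.3.* Fix $T<\infty$ and the price $\alpha=1/20$. Let $\Phi(p)=\int_0^TI_\tau(p)\,d\tau$.

**Step 1: the adversary.** The adversary draws $\theta\sim q$ before the game. Let $O_t=(Z_i,R_i^B)_{i\le t}$ be the observed history, and let $q_t$ be the law of $\theta$ given $O_{t-1}$. Write $\mathbb E_{q_t}$ for expectation when $\theta\sim q_t$ and $N$ is independent.

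For each site $z$ of round $t$, the adversary picks a function $h_z$ that maximizes

$$
\mathbb E_{q_t}[w_\theta(z)h(\theta)]-\frac\alpha2\int_0^T\mathbb E_{q_t}\Big[\big(\mathbb E_{q_t}[h(\theta)\,|\,Y_\tau]\big)^2\Big]d\tau\tag{9}
$$

over all $h:\Pi\to[-1,1]$ with $\mathbb E_{q_t}[h(\theta)]=0$. The objective is continuous and concave, and the feasible set is compact and convex. For $z=(t,x,a)$, the adversary then draws $r_t(x,a)$ from the Bernoulli law with mean $(1+h_z(\theta))/2$.

There are finitely many possible histories, and $h_z$ is determined by $O_{t-1}$. The noise $N$ is independent of the entire game. So conditioning on $O_{t-1}$ gives $(\theta,Y_\tau)$ exactly the law used in (9).

Given the learner's information, every reward of round $t$ has mean $1/2$. This stays true if the learner knows the future contexts, since they are independent of $(\theta,O_{t-1})$. Every learner therefore earns $n/2$ in expectation, and

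$$
\mathbb E[\mathcal R(\theta)]=\frac12\sum_zm(z)\,\mathbb E[w_\theta(z)h_z(\theta)].\tag{10}
$$

For each value of $\theta$ we have described a valid adversary. Hence a learner that achieves $B$ has $\mathbb E[\mathcal R(\theta)]\le\langle q,B\rangle$.

**Step 2: optimality decomposes the weights.** For a site $z$ of round $t$, define

$$
g_{z,\tau}(y)=\mathbb E_{q_t}[h_z(\theta)\,|\,Y_\tau=y],\qquad f_\pi(z)=\alpha\int_0^T\mathbb E_N\big[g_{z,\tau}(\phi_\tau(\pi)+N)\big]\,d\tau .
$$

The subtracted term in (9) has derivative $\mathbb E_{q_t}[f_\theta(z)k(\theta)]$ at $h_z$ in direction $k$. By first-order optimality, $h_z$ maximizes the linear functional

$$
h\mapsto\mathbb E_{q_t}\big[(w_\theta(z)-f_\theta(z))h(\theta)\big]
$$

over the feasible set.

Let $c(z)$ be a median of $w_\theta(z)-f_\theta(z)$ under $q_t$, and put $e_\pi(z)=w_\pi(z)-f_\pi(z)-c(z)$. Feasible functions have mean zero, so the functional equals $\mathbb E_{q_t}[e_\theta(z)h(\theta)]$. Its maximum is $\mathbb E_{q_t}|e_\theta(z)|$. Indeed, zero is a median of $e_\theta(z)$, so the sign of $e_\theta(z)$ becomes feasible once it is given a suitable value in $[-1,1]$ at zero. Thus

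$$
\mathbb E_{q_t}[w_\theta(z)h_z(\theta)]=\mathbb E_{q_t}|e_\theta(z)|+\alpha\int_0^T\mathbb E_{q_t}\big[g_{z,\tau}(Y_\tau)^2\big]d\tau .
$$

Write $g_\tau(y)$ for the function $z\mapsto g_{z,\tau}(y)$. Summing over sites and using (10) gives

$$
2\,\mathbb E[\mathcal R(\theta)]=L+\alpha\mathcal E,\qquad\text{where}\quad L=\mathbb E\|e_\theta\|_1,\quad\mathcal E=\int_0^T\mathbb E\|g_\tau(Y_\tau)\|_2^2\,d\tau.\tag{11}
$$

**Step 3: the information that is revealed.** Let $O=O_n$, and let $q_O$ be the law of $\theta$ given $O$. Since $O$ and $Y_\tau$ are independent given $\theta$,

$$
I_\tau(q)=I(O;Y_\tau)+\mathbb E[I_\tau(q_O)].
$$

The site $Z_t$ is independent of $(O_{t-1},Y_\tau)$. Given $O_{t-1}$ and $Z_t=z$, the reward $R_t^B$ is a fair bit. Given also $Y_\tau$, it has mean $(1+g_{z,\tau}(Y_\tau))/2$. The relative entropy of the second law with respect to the first is at most their $\chi^2$-divergence, which is $g_{z,\tau}(Y_\tau)^2$. By the chain rule, $I(O;Y_\tau)\le\mathbb E\|g_\tau(Y_\tau)\|_2^2$. Integrating over $\tau$ gives

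$$
\Phi(q)\le\mathcal E+\mathbb E[\Phi(q_O)].\tag{12}
$$

**Step 4: the information that remains.** Condition on $O$. Then $g_\tau$, $c$, $f_\pi$ and $e_\pi$ are deterministic, $\theta\sim q_O$, and $N$ is still an independent Gaussian. Let $L_O$ and $\mathcal E_O$ be the conditional versions of the quantities in (11).

Take any coupling of $\theta\sim q_O$ with $G$, and let $N$ be independent of both. For every $\lambda>0$, the exponential of $\lambda\,G\cdot g_\tau(Y_\tau)-\frac{\lambda^2}2\|g_\tau(Y_\tau)\|_2^2$ has mean one under the product of the laws of $G$ and $Y_\tau$. The Donsker–Varadhan inequality, optimized over $\lambda$ as in Russo and Zou (2020), therefore gives

$$
\mathbb E[G\cdot g_\tau(Y_\tau)]\le\sqrt{2\,I(G;Y_\tau)\;\mathbb E\|g_\tau(Y_\tau)\|_2^2}\,.
$$

By data processing, $I(G;Y_\tau)\le I_\tau(q_O)$. By the definition of $f$,

$$
\mathbb E[G\cdot f_\theta]=\alpha\int_0^T\mathbb E[G\cdot g_\tau(Y_\tau)]\,d\tau .
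$$

The Cauchy–Schwarz inequality now shows that $W(f_\theta)\le\alpha\sqrt{2\Phi(q_O)\mathcal E_O}$. Applying Lemmas 4.4 and 4.5 to $q_O$, we obtain

$$
\Phi(q_O)\le\overline\Gamma(q_O)\le14\alpha\sqrt{2\Phi(q_O)\mathcal E_O}+12L_O\le\tfrac12\Phi(q_O)+196\alpha^2\mathcal E_O+12L_O .
$$

Since $\Phi(q_O)$ is finite and $392\alpha^2\le1$, we can rearrange and average over $O$ to get

$$
\mathbb E[\Phi(q_O)]\le\mathcal E+24L.\tag{13}
$$

**Step 5: conclusion.** Combining (11), (12) and (13) gives

$$
\Phi(q)\le2\mathcal E+24L\le40(\alpha\mathcal E+L)=80\,\mathbb E[\mathcal R(\theta)]\le80\,\langle q,B\rangle .
$$

Let $T\to\infty$ and apply the lower bound of Lemma 4.4. Since $640/(1-e^{-1})<1020$, the proposition follows. ∎

## 5 Examples

This section evaluates the coverage integral in a few cases and compares it with the coverage ratio.

**A bound in terms of coverage.** Let $\sigma_\pi=\|w_\pi\|_2$, and let $\pi_0$ attain its minimum $\sigma_0\ge\sqrt n$. Give each $\pi\ne\pi_0$ prior mass $\sigma_0^2/(|\Pi|\sigma_\pi^2)$, and give the rest to $\pi_0$. Then $\langle q,\sigma^2\rangle\le2\sigma_0^2$. Weights are nonnegative, so $d_\tau(\pi,\pi')\le(\sigma_\pi^2+\sigma_{\pi'}^2)/\tau^2$.

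Taking $k$ in (3) to be either $q$ or the point mass at $\pi$ gives $\ell_{q,\tau}(\pi)\le\min\{3\sigma_\pi^2/\tau^2,\ \log(1/q(\pi))\}$. By (1) and Theorem 3.1,

$$
\mathbb E[\mathcal R(\pi)]\le167\,\sigma_\pi\sqrt{\log\big(|\Pi|\sigma_\pi^2/\sigma_0^2\big)}.
$$

Apply this to the $K$ constant actions of a multi-armed bandit. Regret is linear in the comparator and $x\mapsto\sqrt{x\log(Kx)}$ is concave on $[1,\infty)$. So a single algorithm has regret at most $167\sqrt{nC\log(KC)}$ against every $\pi^*$, where $C$ is the coverage ratio of $\pi^*$.

**Protecting a baseline.** Let $\Pi=\{\pi,\pi'\}$ and $q(\pi')=\delta$. Write $d_\tau=d_\tau(\pi,\pi')$ and $\Lambda(y)=\int_0^\infty\min\{y,d_\tau\}\,d\tau$. The two integrands are

$$
\ell_{q,\tau}(\pi)=-\log\big(1-\delta(1-e^{-d_\tau})\big),\qquad\ell_{q,\tau}(\pi')=-\log\big(\delta+(1-\delta)e^{-d_\tau}\big).
$$

For $\delta\le1/2$ they give

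$$
\tfrac12\delta\Lambda(1)\le\Gamma_q(\pi)\le2\delta\Lambda(1),\qquad\tfrac13\Lambda\big(\log\tfrac1\delta\big)\le\Gamma_q(\pi')\le\Lambda\big(\log\tfrac1\delta\big).\tag{14}
$$

The first inequality holds for all $\delta$. For the third, note that $\ell_{q,\tau}(\pi')$ is concave and increasing in $d_\tau$, and is at least $\frac13\log\frac1\delta$ at $d_\tau=\log\frac1\delta$. Thus (14) gives the full trade-off between two policies on every instance.

Now take two actions with $\pi_B=(1-\varepsilon,\varepsilon)$ and $n\ge\varepsilon^{-2}$. Then $\Lambda(y)\ge2\sqrt{ny/\varepsilon}$ for $y\le n\varepsilon$. By Theorem 3.2, regret $O(\sqrt n)$ against the first action forces $\delta=O(\sqrt\varepsilon)$. As $\varepsilon\to0$, the regret against the second action must then be $\Omega(\sqrt{nC\log C})$, where $C=1/\varepsilon$. The simultaneous bound $O(\sqrt{nC})$ that Gabbianelli et al. (2022) asked about is therefore attainable up to a logarithmic factor, and that factor cannot be removed.

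**Second moments do not determine the regret.** Let $\Pi=\{\beta,\pi'\}$ with two actions, and consider two instances.

- In the first, there is one context, $\beta$ is uniform and $\pi'$ always plays action 2. Here $\Lambda(1)=2\sqrt n$, so the minimax regret is $\Theta(\sqrt n)$.
- In the second, $\pi'$ agrees with $\beta$ except in a context of probability $1/n$. There it plays action 2, to which $\beta$ gives probability $1/(n+1)$. Following $\beta$ has expected regret at most 1.

In both instances, $w_\beta\equiv1$ and $w_{\pi'}(Z_t)$ has mean 1 and second moment 2. So no criterion based on the covariances of the weights, or on the Gaussian process they define, can replace (2).

**Bernoulli processes.** Take one context, actions $\pm1$, uniform behavior, and policies $\pi^x_t(a)=(1+ax_t)/2$ for $x$ in a finite subset of $[-1,1]^n$. Then $d_\tau$ is Talagrand's capped distance. Under our adversary, the signs $\epsilon_t=A_t^B(2R_t^B-1)$ are independent and uniform. With $\theta=\pi^x$, equation (10) reads $\mathbb E\sum_t\epsilon_tx_t=2\,\mathbb E[\mathcal R(\theta)]$. In this perfectly covered special case, our proof recovers the lower bound of Liu and Zadik (2026, Theorem 2.1) in an equivalent form.

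## 6 Conclusion

We have shown that the coverage integral describes the achievable regret bounds of every instance up to universal constants, and that one family of pessimistic algorithms attains all of them.

Several questions remain. The lower bound uses an adversary that reacts to the past actions of the behavior policy, as the model of Gabbianelli et al. (2022) permits. We make no optimality claim for oblivious or stochastic rewards, for linear or otherwise restricted rewards, or for behavior policies that are unknown or adaptive. Our constants are large, and the algorithm works with $|\Pi|^{J+2}$ chains, so an efficient version would be valuable. Finally, it would be interesting to know whether pricing information also gives sharp lower bounds for MDPs with unknown dynamics.

## A The proof of Lemma 4.1

Let $F_0,\dots,F_J$ be the functions that define $P=P^{S-c}$. On the support of $q^{\otimes(J+1)}$,

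$$
F_J-F_0=\sum_{j=1}^J\lambda_j\log\frac{P(v_j|v_{0:j-1})}{q(v_j)}=\sum_{j=1}^Js_j\log\frac{P_{0:j}(v_{0:j})}{q^{\otimes(j+1)}(v_{0:j})}.
$$

Since $S-c\le F_J$, every $Q\in\mathcal P$ with $H(Q)<\infty$ satisfies

$$
\langle Q,S-c\rangle-H(Q)\le\langle q,F_0\rangle-\sum_js_j\,\mathrm{KL}(Q_{0:j}\|P_{0:j}),\tag{15}
$$

with equality at $Q=P$. In particular,

$$
\langle q,F_0\rangle=\langle P,S-c\rangle-H(P)\le\Psi(S)-\langle P,c\rangle .
$$

The Gibbs variational formula, together with $e^x\le1+x+x^2$ for $|x|\le3/2$, gives

$$
\langle Q,f_j\rangle-s_j\mathrm{KL}(Q_{0:j}\|P_{0:j})\le s_j\log\langle P,e^{f_j/s_j}\rangle\le\langle P,f_j+f_j^2/s_j\rangle .
$$

Adding $\langle Q,f\rangle$ to both sides of (15) and maximizing over $Q$ proves the lemma. ∎

## B Omitted details from the proof of Theorem 3.2

### B.1 The proof of Lemma 4.4

Let $\gamma_\pi$ be the density of $\phi_\tau(\pi)+N$, and let $\gamma=\sum_\pi p(\pi)\gamma_\pi$. Apply data processing to the joint laws $k(\pi')\gamma_\pi(y)$ and $p(\pi')\gamma_{\pi'}(y)$. For every $k\in\Delta_\Pi$, this gives

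$$
\mathrm{KL}(\gamma_\pi\|\gamma)\le\mathrm{KL}(k\|p)+\tfrac12\sum_{\pi'}k(\pi')|\phi_\tau(\pi)-\phi_\tau(\pi')|^2 .
$$

By (7) and (3), we get $\mathrm{KL}(\gamma_\pi\|\gamma)\le\ell_{p,\tau}(\pi)$. Averaging over $\pi\sim p$ proves the upper bound.

For the lower bound, nonnegativity of relative entropy gives $I_\tau(p)\ge\mathbb E\log\big(\tilde p(\theta|Y_\tau)/p(\theta)\big)$ for every kernel $\tilde p$. Choose $\tilde p(\pi|y)\propto p(\pi)\sqrt{\gamma_\pi(y)}$, and apply Jensen's inequality given $\theta$:

$$
I_\tau(p)\ge-\mathbb E\log\sum_\pi p(\pi)\sqrt{\frac{\gamma_\pi(Y_\tau)}{\gamma_\theta(Y_\tau)}}\ge-\mathbb E\log\sum_\pi p(\pi)\,e^{-|\phi_\tau(\theta)-\phi_\tau(\pi)|^2/8}.
$$

Put $\kappa=(1-e^{-1})/8$. By (7) and the concavity of $x^\kappa$, the last sum is at most $\big(\sum_\pi p(\pi)e^{-d_\tau(\theta,\pi)}\big)^\kappa$. Hence $I_\tau(p)\ge\kappa\langle p,\ell_{p,\tau}\rangle$. ∎

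### B.2 The inequality in Equation (8)

This argument is due to Khribch and Chérief-Abdellatif (2026). Let $U$ and $G$ be independent. Let $U'$ range over all random elements that have the law of $U$ and are defined jointly with $(U,G)$. Put

$$
F(s)=\sup_{U'}\mathbb E[(sU+G)\cdot U']-s\,\mathbb E\|U\|_2^2=\sup_{U'}\Big\{\mathbb E[G\cdot U']-\frac s2\,\mathbb E\|U-U'\|_2^2\Big\}.
$$

The function $F$ is convex and Lipschitz, with $F(0)=W(U)$. Taking $U'=U$ shows that $F\ge0$.

The first expression depends only on the joint law of $sU+G$ and $U'$. The supremum is therefore attained by an optimal coupling of these two variables, with $U'$ conditionally independent of $U$ given $sU+G$. Such a $U'$ is a randomized estimator of $U$, so $\mathbb E\|U-U'\|_2^2\ge\mathrm{mmse}(s)$. Its affine function supports $F$ at $s$, which gives $F'(s)\le-\mathrm{mmse}(s)/2$ for almost every $s$. Integrating proves the claim. ∎

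## C The proof of Theorem 3.3

For the upper bound, let $\beta_{\min}$ be the smallest positive behavior probability, and restrict the sums in $b_t$ and $V_t$ to supported actions. Add to $b_t(v)$ the term

$$
\frac12\sum_{a:\,\beta_t(a|X_t)=0}\big|(v_{J+1})_t(a|X_t)-(v_0)_t(a|X_t)\big|.
$$

Then (5) remains true, and the proof of Theorem 3.1 goes through. Under $Q$ we have $v_0\sim q$ and $v_{J+1}=\pi$, so the new term adds exactly $\Gamma_q^0(\pi)$ to $\mathbb E\sum_t\langle Q,2b_t\rangle$. The expected regret is thus at most $48\Gamma_q(\pi)+\Gamma_q^0(\pi)$.

For the lower bound we use two adversaries. The first is that of Proposition 4.3, with reward $1/2$ at unsupported sites. It gives $\langle q,\Gamma_q\rangle\le1020\langle q,B\rangle$.

The second draws $\theta\sim q$ and sets all supported rewards to $1/2$. At an unsupported site $(t,x,a)$, let $c$ be a median of $\theta_t(a|x)$ under $q$. The reward there is $(1+h)/2$, where $h$ is the sign of $\theta_t(a|x)-c$, with its value at zero chosen to make $\mathbb E[h]=0$. The observations are independent of $\theta$, so the learner earns $n/2$ in expectation. The site contributes

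$$
\tfrac12\rho_t(x)\,\mathbb E|\theta_t(a|x)-c|\ge\tfrac14\rho_t(x)\,\mathbb E|\theta_t(a|x)-\theta'_t(a|x)|
$$

to the expected regret, where $\theta'$ is an independent copy of $\theta$. Hence $\langle q,\Gamma_q^0\rangle\le4\langle q,B\rangle$.

Adding the two bounds gives $\langle q,\Gamma_q+\Gamma_q^0\rangle\le1024\langle q,B\rangle$ for every $q$. Since $\Gamma_q^0$ is linear in $q$, the minimax argument after Proposition 4.3 completes the proof. ∎
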